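# A Short Proof That Read-Constant Polynomials Modulo Composites Are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial over a finite ring, together with a set of accepted values, defines a Boolean function. Chattopadhyay, Gavaldà, Hansen and Thérien proved that this function can be learned from membership queries, properly and in deterministic polynomial time, when the degree $d$ and the number $k$ of monomials containing any one variable are constant. We give a short proof from first principles. After guessing a bounded number of terms, the learner chooses the other coefficients greedily, and each choice is correct up to a translation that preserves the accepting set. The proof uses neither Ramsey theory nor a classification of monomials. It also gives quasipolynomial time for all polylogarithmic $k$ and $d$.

## 1 Introduction

Low degree polynomials over $\mathbb{Z}_m$ are among the simplest models in which composite moduli behave differently from primes. A polynomial $P$ with an accepting set $A$ represents the Boolean function that is true exactly when $P(x)\in A$. Modulo a fixed prime, representing OR takes linear degree. Modulo 6, degree $O(\sqrt n)$ suffices, as Barrington, Beigel and Rudich showed [2].

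Learning such a function is more delicate than interpolating a polynomial. A query reveals only whether $P(x)$ belongs to the unknown set $A$, and many polynomials may give the same answers. Chattopadhyay, Gavaldà, Hansen and Thérien [3] overcame this for polynomials of constant degree that are *read-$k$* for a constant $k$, meaning that no variable occurs in more than $k$ monomials. This paper gives a simpler proof of their theorem.

**Our Result** Over any fixed finite ring, the functions represented by read-$k$ polynomials of degree $d$ are exactly learnable in deterministic time $n^{O(k^3d^3)}$ from their values on inputs of Hamming weight $O(kd)$. The output is again a read-$k$ polynomial of degree at most $d$ with an accepting set. This gives the main result of [3] (Theorem 9 and Corollary 10 there). A variant of the search, in Sect. 4, also implies the bound of [3, Theorem 16] for growing $k$ and $d$. None of the proofs relies on an outside result.

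**Overview of Our Techniques** As in [3], we start from a *magic set*: a small set $J$ of variables on which $P$ already takes all its values. We guess $J$, the accepting set $A\subseteq\operatorname{range}(P)$, and the few terms of $P$ near $J$. Now switch on the variables of a monomial far from $J$. As the variables in $J$ vary, $P$ still takes all its values. An error $e$ in the coefficient of this monomial is therefore detected unless $A+e=A$. Errors with $A+e=A$ form a group, so no sum of them can change the Boolean function. Hence any coefficient that passes the test will do.

**Relations to Existing Work** Gavaldà and Thérien [4] treated degree one. For higher degree, the only earlier proof we know is that of [3]. We take from it the magic set, the separate treatment of the variables near it, and the verification of guesses through the ring $\mathcal R\times\mathcal R$. Translates of the range and of the accepting set also appear there, in Lemma 6 and Sect. 3.2.

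That proof obtains magic sets from a Ramsey-theoretic theorem of Péladeau and Thérien [6]. It then defines recursive equivalence relations on ordered monomials, proves a closure property of the range by double induction, and rewrites the target so that equivalent monomials have equal coefficients. Finally it bounds the number of classes and guesses a coefficient for each. Here the Ramsey argument is replaced by the pigeonhole principle (Lemma 1), and the later steps by one short induction (Lemma 4). The degree lower bound of Tardos and Barrington [7], which [3] uses for growing degree, is not needed either.

The prefix-sum argument in Lemma 1 is the folklore proof that $m$ elements of an abelian group of order $m$ have a nonempty zero-sum subsequence. Related bounds on the weight needed to attain a value, without a read restriction, were used for equation solving by Károlyi and Szabó [5] and by Aichinger [1].

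## 2 Preliminaries

### 2.1 Polynomials over Finite Rings

Fix a finite ring $\mathcal R$. Only its additive group will matter, and constants in $O(\cdot)$ depend only on $|\mathcal R|$. Throughout, $n\ge2$ and $k,d\ge1$.

We identify a Boolean input with the set $X\subseteq[n]$ of its ones. Replacing powers of $x_i$ by $x_i$ increases neither $k$ nor $d$, so all polynomials are taken to be multilinear. Thus
$$P(X)=\sum_{M\subseteq X}p_M .$$
The coefficients of a polynomial $Q$ are likewise written $q_M$. The *monomials* of $P$ are the sets $M$ with $p_M\neq0$, and $\operatorname{range}(P)=\{P(X):X\subseteq[n]\}$.

The pair $(P,A)$ *computes* the Boolean function that is 1 exactly on the sets $X$ with $P(X)\in A$. Discarding values that never occur, we may assume for a target function that $A\subseteq\operatorname{range}(P)$. Let $F_{\mathcal R,d,k}$ be the class of functions computed with $P$ read-$k$ and of degree at most $d$.

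The *neighborhood* $N(J)$ of $J\subseteq[n]$ is the union of $J$ and all monomials of $P$ that meet $J$. If $P$ is read-$k$ and of degree at most $d$, then
$$|N(J)|\le(1+k(d-1))\,|J|\le kd\,|J|.$$
For $B\subseteq[n]$, let $P^B$ be the sum of those terms of $P$ whose monomials meet $B$.

### 2.2 Structural Properties of Polynomials

**Lemma 1.** *Let $P$ be a read-$k$ polynomial of degree at most $d$ over a ring with $m$ elements. Every value of $P$ is attained on a set of size less than $mkd$.*

*Proof.* Let $X$ be a smallest set attaining a given value, and suppose $|X|\ge mkd$. Choose $i_1,\dots,i_m\in X$ in turn, each outside the neighborhood of the earlier ones. No monomial contains two of them. Hence, with $\delta_j=\sum_{M:\,i_j\in M\subseteq X}p_M$, we have for every $T\subseteq[m]$
$$P\big(X\setminus\{i_j:j\in T\}\big)=P(X)-\sum_{j\in T}\delta_j .$$
Two of the $m+1$ sums $\delta_1+\dots+\delta_j$, $0\le j\le m$, are equal. So some nonempty interval $T$ has sum zero, contradicting the minimality of $X$. □

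Call $J$ a *magic set* for $P$ if $\{P(W):W\subseteq J\}=\operatorname{range}(P)$. From now on put
$$c=2|\mathcal R|^2kd .$$

**Corollary 2.** *Every read-$k$ polynomial of degree at most $d$ over $\mathcal R$ has a magic set of size at most $c$.*

*Proof.* Take one set from Lemma 1 for each value, and form their union. □

**Corollary 3.** *Two functions in $F_{\mathcal R,d,k}$ that agree on all sets of size at most $c$ are equal.*

*Proof.* Let $(P,A)$ and $(Q,A')$ compute them. The map $X\mapsto(P(X),Q(X))$ is a read-$2k$ polynomial of degree at most $d$ over $\mathcal R\times\mathcal R$. Its value at $X$ determines whether the two functions agree at $X$. By Lemma 1, each of its values is attained on a set of size less than $c$. □

## 3 Learning with Membership Queries

### 3.1 Greedy Completion

The following procedure starts from a guessed polynomial $S$ and adjusts one coefficient at a time. Fix an ordering of $\mathcal R$.

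> **Algorithm 1: Complete$(S,A,J)$**
>
> **Input:** A polynomial $S$ of degree at most $d$, sets $A\subseteq\mathcal R$ and $J\subseteq[n]$, and an oracle for $f$.
>
> **Output:** A polynomial $Q$ of degree at most $d$.
>
> 1. Set $Q=S$.
> 2. For each $M\subseteq[n]\setminus J$ with $0\le|M|\le d$, in order of nondecreasing size:
>    - Call $r\in\mathcal R$ *good* if, with $q_M$ set to $r$, the pair $(Q,A)$ agrees with $f$ on $W\cup M$ for every $W\subseteq J$.
>    - If the current $q_M$ is not good, replace it by the first good element, if there is one.
> 3. Return $Q$.

**Lemma 4.** *Let $(P,A)$ compute $f$, where $P$ has degree at most $d$ and $A\subseteq\operatorname{range}(P)$. Let $J$ be a magic set for $P$, let $B\supseteq N(J)$, and let $Q=\mathbf{Complete}(P^B,A,J)$. Then $(Q,A)$ computes $f$, and every monomial of $Q$ is a monomial of $P$.*

*Proof.* Write $\equiv$ for congruence modulo the additive subgroup
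$$H=\{h\in\mathcal R: A+h=A\}.$$
Congruent elements are both in $A$ or both outside it. It therefore suffices to show that, in the end, every $M$ satisfies
$$q_M\equiv p_M,\qquad\text{and}\qquad q_M=0\ \text{ if }\ p_M=0. \tag{1}$$
If $M$ meets $J$ or $|M|>d$, then $q_M=p_M$ throughout. For the other sets we use induction along the loop.

Consider the step for $M$, and let $W\subseteq J$. Each subset of $W\cup M$ other than $M$ either meets $J$ or is a proper subset of $M$, so it already satisfies (1). With $q_M$ set to $r$ we thus have
$$Q(W\cup M)\equiv P(W\cup M)+(r-p_M). \tag{2}$$
In particular, $p_M$ is good. If $M$ meets $B$ or $p_M=0$, then $q_M$ starts out equal to $p_M$ and is left unchanged, so (1) holds.

Otherwise $M$ avoids $N(J)$. Then no monomial of $P$ meets both $J$ and $M$, so
$$P(W\cup M)=P(W)+P(M)-P(\emptyset).$$
As $W$ runs over the subsets of $J$, these values form a translate of $\operatorname{range}(P)$. They also lie in the finite set $\operatorname{range}(P)$, so they exhaust it. In particular they include every element of $A$. For any good $r$, (2) now gives $A+(r-p_M)\subseteq A$. Equality holds since $A$ is finite, so $r\equiv p_M$. This proves (1). □

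### 3.2 The Learning Algorithm

It remains to try all guesses. Put $t=k^2dc$.

> **Algorithm 2: Learn$_{\mathcal R,d,k}(f)$**
>
> **Input:** An oracle for $f\in F_{\mathcal R,d,k}$.
>
> **Output:** A pair $(Q,A)$ computing $f$.
>
> 1. Query $f$ on all sets of size at most $c+d$.
> 2. For each $A\subseteq\mathcal R$, each $J\subseteq[n]$ with $|J|\le c$, and each polynomial $S$ of degree at most $d$ with at most $t$ monomials:
>    - Compute $Q=\mathbf{Complete}(S,A,J)$.
>    - If $Q$ is read-$k$ and $(Q,A)$ agrees with $f$ on all sets of size at most $c$, output $(Q,A)$ and halt.

**Theorem 5.** *Let $\mathcal R$ be a fixed finite ring. For every $f\in F_{\mathcal R,d,k}$, the deterministic algorithm* **Learn** *outputs a read-$k$ polynomial of degree at most $d$ and an accepting set that together compute $f$. It queries only inputs of weight $O(kd)$ and runs in time $n^{O(k^3d^3)}$. In particular, for fixed $d$ and $k$, the class $F_{\mathcal R,d,k}$ is exactly and properly learnable from membership queries in polynomial time.*

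*Proof.* Step 1 supplies every value of $f$ used later. Any output is correct by Corollary 3.

To see that there is an output, let $(P,A)$ compute $f$, with $P$ read-$k$ of degree at most $d$ and $A\subseteq\operatorname{range}(P)$. Take $J$ from Corollary 2 and put $B=N(J)$. The polynomial $P^B$ has at most $k|B|\le t$ monomials, so $(P^B,A,J)$ is among the guesses. By Lemma 4 it passes the final test.

There are at most $2^{|\mathcal R|}(n+1)^c\big(|\mathcal R|(n+1)^d\big)^t$ guesses, and each takes time $n^{O(c)}$. Since $c=O(kd)$ and $t=O(k^3d^2)$, the time bound follows. □

*Remark 6.* The query weight in [3] does not depend on $k$. **Learn** can be given this property too, because it works with any $c$ for which Corollaries 2 and 3 hold. Over a finite commutative ring with unit, every value of a degree-$d$ polynomial is attained at a weight bounded in terms of the ring and $d$ alone [6]. Using this in place of Lemma 1 gives a $c$ independent of $k$.

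## 4 Extension to Higher Degree

Theorem 5 already gives quasipolynomial time when $k$ and $d$ are polylogarithmic in $n$. For comparison, [3, Theorem 16] gives over $\mathbb Z_m^\ell$ the bound
$$O\Big(n^{k^2\gamma^{d^r}d^2}\cdot\gamma^{k^{2d}\gamma^{d^r}d^{2d}}\cdot\gamma^{\gamma^{2^d}}\Big), \tag{3}$$
where $\gamma$ depends on the ring and $r$ is the number of distinct primes dividing $m$. The exponent of $n$ in (3) is only quadratic in $k$. To recover (3) for all parameters, we find $S$ by the standard method of bounded search trees: each failed test locates a missing term.

**Theorem 7.** *For a fixed finite ring $\mathcal R$, the class $F_{\mathcal R,d,k}$ is exactly and properly learnable, with the queries of Theorem 5, in deterministic time $n^{O(kd)}\,2^{O(k^4d^3)}$.*

*Proof.* For each $A$ and $J$ as in **Learn**, search a tree of polynomials to depth $t$, starting from $S=0$. At a node $S$, compute $Q=\mathbf{Complete}(S,A,J)$ and apply the final test of **Learn**. If the test succeeds, output $(Q,A)$, which is correct by Corollary 3.

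If the test fails, it yields a set $X$ with $|X|\le c$. This is either an input on which $(Q,A)$ errs, or the union of $k+1$ monomials of $Q$ sharing a variable. The children of $S$ are all polynomials obtained by adding one new term of degree at most $d$ whose monomial lies in $Y=J\cup X$.

Take $P,A,J,B$ as in the proof of Theorem 5. Suppose every term of $S$ is a term of $P^B$ and the test fails at $S$. We claim that $Y$ contains a monomial of $P^B$ that is missing from $S$.

Suppose not, and let $P'$ be $P$ with the variables outside $Y$ set to zero. Since $J\subseteq Y$, the polynomial $P'$ has the same range as $P$ and has $J$ as a magic set. The neighborhood of $J$ in $P'$ lies in $B\cap Y$, and $S$ restricts to $(P')^{B\cap Y}$. Moreover, **Complete** commutes with restriction to $Y$, because its step for $M$ examines only subsets of $J\cup M$. By Lemma 4 applied to $P'$, the pair $(Q,A)$ is correct on all subsets of $Y$, and every monomial of $Q$ inside $Y$ is a monomial of $P$. This rules out both kinds of $X$ and proves the claim.

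So some child of $S$ again consists of terms of $P^B$, and has one more of them. Since $P^B$ has at most $t$ terms, the search succeeds by depth $t$.

Each node has at most $|\mathcal R|4^c$ children, so each tree has $2^{O(ct)}=2^{O(k^4d^3)}$ nodes. There are $n^{O(c)}$ trees, and each node takes time $n^{O(c)}$. □

For $d\ge2$ we have $k^4d^3\le k^{2d}d^{2d}$, and for $d=1$ we may take $k=1$. Hence Theorem 7 implies (3) for a suitable $\gamma$.

## 5 Future Work

We do not settle the question, raised in [3], of whether the read restriction can be removed. Lemma 4 makes no use of that restriction, and by [6] small magic sets and a low-weight equality test exist without it. The remaining obstacle is that $N(J)$ may contain every variable, so that $P^{N(J)}$ is too large to guess. An efficient way to find this part of some representation of the target would give a learning algorithm for all polynomials of constant degree.
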